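\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}

\title{Optimal Stopping of a Bridge with Exchangeable Increments and of a Stable Excursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare the value $V$ of optimally stopping a bridge with exchangeable increments, whose jump sizes are known in advance, with its expected maximum $\Pi$. If all the jumps have the same sign then $V\ge\Pi/2$, and this prophet inequality is sharp. For arbitrary jumps $V\ge\Pi/3$. If there are no positive jumps then also $V\le(0.589\ldots)\Pi$, with equality only for a Brownian bridge. In addition, for the identity payoff, we find the optimal boundary and the value for the normalised excursion of a spectrally positive stable process of index $\alpha\in(1,2)$.
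\end{abstract}

\section{Introduction}
This paper concerns the optimal stopping of a process $X=\{X_t\}_{0\le t\le1}$ which starts at zero, is pinned to zero at time 1, and may jump. Set
\[
V=\sup_{\tau\le1}\E[X_\tau],\qquad \Pi=\E\Big[\sup_{t\le1}X_t\Big].
\]
Thus $V$ is the reward of a player who watches the path unfold, and $\Pi$ is the reward of a prophet who sees all of it in advance.

We first take $X$ to be any bridge with exchangeable increments. As when drawing from an urn of known composition, the player knows the sizes of the jumps but not when they will occur. Our main result, Theorem~\ref{thm:main}, is that if $X$ has no positive jumps then
\begin{equation}\label{eq:main}
\tfrac12\,\Pi\ \le\ V\ \le\ 2(1-\beta^2)\,\Pi,
\end{equation}
where $\beta=0.8399\ldots$ is Shepp's constant and $2(1-\beta^2)=0.589\ldots$. The lower bound is attained only by a bridge made of a single jump and a linear drift, and the upper bound only by a Brownian bridge. Theorem~\ref{thm:general} shows that the lower bound also holds if there are no negative jumps, and that $V\ge\Pi/3$ for jumps of both signs. Each lower bound comes with an explicit stopping rule. In the last part of the paper $X$ is the excursion of a stable process with positive jumps. Here the player is not told the jump sizes, and we solve the problem exactly (Theorem~\ref{thm:stable}).

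The subject begins with Shepp~\cite{Shepp}, who solved the problem for the Brownian bridge in order to analyse an urn of balls worth $\pm1$; see also Boyce~\cite{Boyce}. Other payoffs were treated by Ekstr\"om and Wanntorp~\cite{EW} and by De Angelis and Milazzo~\cite{DM}, and an unknown pinning point by Ekstr\"om and Vaicenavicius~\cite{EV}. Our starting point is the work of Hobson and Liu~\cite{HL}, who went beyond Gaussian processes by solving the problem for the Brownian excursion and for Bessel bridges. The explicit solutions in \cite{Shepp,EW,HL} use both continuity of paths and scaling. We ask what can be proved without the first of these, and without either. Ciss\'e, Patie and Tanr\'e~\cite{CPT} solve stopping problems for self-similar processes with negative jumps, which reach an upper boundary continuously, whereas our excursion jumps over the boundary.

Comparisons of $V$ with $\Pi$ go back to Krengel and Sucheston~\cite{KS}, for independent rewards. For the positive part of a random walk, Darling, Liggett and Taylor~\cite{DLT} obtained the constant $1/e$ with negative drift and an infinite horizon, and Klass~\cite{Klass} treated centred walks with a finite horizon. Kleer, van Leeuwaarden and Noordenbos~\cite{KLN} review these results and give sample-based versions. The random walk results rely on independent increments, and we know of no earlier sharp inequality of this type for bridges.

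The proof of \eqref{eq:main} follows Beibel and Lerche~\cite{BL} in comparing the payoff with a positive martingale. The new ingredient is a martingale which equals twice the prophet's conditional value whenever $X_t\le0$. It is built from a function which appears in the birthday problem of Camarri and Pitman~\cite{CP}. This function has only real zeros, which gives the lower bound, and it is a mixture of Gaussian functions, which gives the upper bound. For the stable excursion we construct and verify a candidate, as in \cite{EW,HL}. We locate the boundary by integrating against a solution of the adjoint equation, an idea used for diffusions by Christensen, Crocce, Mordecki and Salminen~\cite{CCMS}.

\section{Optimal stopping of a bridge with no positive jumps}\label{sec:neg}
Let $b$ be a standard Brownian bridge and let $U_1,U_2,\ldots$ be uniform on $(0,1)$, all independent.

\begin{definition}\label{def:bridge}
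Let $\theta=(\sigma;a_1,a_2,\ldots)$, where $\sigma\ge0$, $a_i\in\mathbb R$ and $Q:=\sigma^2+\sum_ia_i^2<\infty$. The bridge with exchangeable increments and parameter $\theta$ is
\[
X_t=\sigma b_t+\sum_i a_i\big(t-\I\{U_i\le t\}\big),\qquad 0\le t\le1 .
\]
We call it a \emph{single jump bridge} if $\sigma=0$ and exactly one $a_i$ is non-zero.
\end{definition}

The series converges uniformly almost surely, and every process with exchangeable increments which is continuous in probability and vanishes at times 0 and 1 is a mixture of such bridges; see Kallenberg~\cite[Chapter 16]{Kal}. The jump at $U_i$ is $-a_i$, so there are no positive jumps when every $a_i\ge0$.

Stopping times refer to the usual augmentation of the filtration generated by $b$ and the indicators $\I\{U_i\le t\}$. The rules we construct use only $\theta$ and the path of $X$, so our inequalities also hold in the natural filtration of $X$.

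Let $\theta_t=(\sigma\sqrt{1-t};\,a_i\I\{U_i>t\},\,i\ge1)$ be the parameter which remains at time $t$, and let $Q_t$ be the corresponding value of $Q$. We will use three standard properties.
\begin{enumerate}
\item[(P1)] Given the past at a stopping time $\tau<1$, the process $X_{\tau+(1-\tau)r}-(1-r)X_\tau$, $0\le r\le1$, is a bridge with parameter $\theta_\tau$.
\item[(P2)] The reversed process $X_{(1-t)-}$ is a bridge with each $a_i$ replaced by $-a_i$.
\item[(P3)] $X_t/(1-t)$ is a martingale and $\E[X_t^2]=Qt(1-t)$. By Doob's inequality on $[0,\frac12]$ and (P2), $\E[\sup_tX_t^2]\le8Q$.
\end{enumerate}
For a bridge started at $x$ the prophet receives
\[
\Pi_\theta(x)=\E\Big[\sup_{t\le1}\{X_t+x(1-t)\}\Big],
\]
so that $\Pi=\Pi_\theta(0)$.

For the rest of this section assume that every $a_i\ge0$. Put $R(y)=\int_0^\infty e^{\lambda y-\lambda^2/2}d\lambda$. The function $R(y)/y$ is strictly convex on $(0,\infty)$ and tends to infinity at both ends. Shepp's constant $\beta$ is its minimiser. Since $R'=1+yR$ we have $\beta=(1-\beta^2)R(\beta)$, and therefore
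\begin{equation}\label{eq:shepp}
y\le(1-\beta^2)R(y)\quad\text{for all }y\in\mathbb R,\text{ with equality only at }y=\beta .
\end{equation}
In the continuation region, the value function for the Brownian bridge is a multiple of
\[
\int_0^\infty e^{\lambda x}(1-t)e^{-\lambda^2(1-t)/2}d\lambda .
\]
To find its counterpart in the presence of jumps, define for $\lambda>0$
\[
F_\theta(\lambda)=e^{-\sigma^2\lambda^2/2}\prod_i(1+\lambda a_i)e^{-\lambda a_i},\qquad
h_\theta(\lambda)=-\frac{F_\theta'(\lambda)}{\lambda}=F_\theta(\lambda)\Big(\sigma^2+\sum_i\frac{a_i^2}{1+\lambda a_i}\Big),
\]
and set
\[
H_\theta(x)=\int_0^\infty e^{\lambda x}h_\theta(\lambda)\,d\lambda\in[0,\infty],\qquad \ell=H_\theta(0),\qquad \ell_t=H_{\theta_t}(0).
\]
For $\theta=0$ we have $H_\theta\equiv0$. The first lemma, proved in the appendix, bounds $H_\theta$ from both sides.

\begin{lemma}\label{lem:H}
Suppose that $Q>0$ and every $a_i\ge0$.
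\begin{enumerate}
\item[(i)] $x\le(1-\beta^2)H_\theta(x)$ for all $x$. The inequality is strict if some $a_i>0$.
\item[(ii)] $0<\ell\le\sqrt{\pi Q/2}$. The process $\ell_t$ is right-continuous and decreases to $0$ as $t\uparrow1$. It is continuous except at the times $U_i$, where it falls by at most $a_i$.
\item[(iii)] $H_\theta(x)\le\ell^2/(\ell-x)$ for $x<\ell$. There is equality for a single jump bridge. Otherwise the inequality is strict for $x\ne0$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:mart}
Suppose that every $a_i\ge0$. Fix $x\le0$ and let $M_t=H_{\theta_t}(X_t+x(1-t))$. Then $\E[M_\tau]=H_\theta(x)$ for every stopping time $\tau$ bounded by a constant $t_0<1$.
\end{lemma}

\begin{proof}
Write $s=1-t$ and $N^i_t=\I\{U_i>t\}/s$. For $u>0$ set
\[
Z_t(u)=e^{uX_t/s}F_{\theta_t}(u/s)=\exp\Big(\frac{u\sigma b_t}{s}-\frac{u^2\sigma^2}{2s}\Big)\prod_i(1+ua_iN^i_t)e^{-ua_i}.
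\]
Each $N^i$ is a martingale, and $b_t/s$ is a Brownian motion evaluated at time $1/s-1$. So the factors on the right are independent martingales. The $i$th factor of the product has second moment at most $1+u^2a_i^2t/s$, so the partial products are bounded in $L^2$. Hence $Z(u)$ is a right-continuous martingale on $[0,1)$. The same is true of $N^iZ^{(i)}(u)$, where $Z^{(i)}$ is $Z$ with the $i$th factor omitted.

The substitution $\lambda=u/s$ gives
\begin{equation}\label{eq:rep}
M_t=\int_0^\infty e^{ux}\Big(\sigma^2Z_t(u)+\sum_ia_i^2e^{-ua_i}N^i_tZ^{(i)}_t(u)\Big)du .
\end{equation}
All the terms are non-negative, so the result follows from optional stopping for each term and Tonelli's theorem.
\end{proof}

The function $H_\theta$ also gives the prophet's value. When $x=0$, $\sigma=0$ and the jumps are equal, the next formula is the classical one for the mean of the one-sided Kolmogorov--Smirnov statistic. We prove the general case in the appendix.

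\begin{prop}\label{prop:prophet}
If every $a_i\ge0$ and $x\le0$, then $\Pi_\theta(x)=\frac12H_\theta(x)$. In particular $\Pi=\ell/2$.
\end{prop}

By Lemma~\ref{lem:H}(iii), $x/H_\theta(x)\ge x(\ell-x)/\ell^2$ on $(0,\ell)$, and the right side is largest at $x=\ell/2$. This suggests the rule
\[
\hat\tau=\inf\{t\ge0:X_t\ge\ell_t/2\}.
\]
In words, the player stops once the current position reaches what a prophet would expect from a fresh bridge with the remaining parameter. Since $X_1=\ell_1=0$ we have $\hat\tau\le1$.

\begin{theorem}\label{thm:main}
Let $X$ be a bridge as in Definition~\ref{def:bridge}, with $Q>0$ and no positive jumps. Then
\[
\tfrac12\,\Pi\le\E[X_{\hat\tau}]\le V\le2(1-\beta^2)\,\Pi .
\]
Moreover, $V=\frac12\Pi$ if and only if $X$ is a single jump bridge, and $V=2(1-\beta^2)\Pi$ if and only if $X=\sigma b$.
\end{theorem}

\begin{proof}
Let $M_t=H_{\theta_t}(X_t)$. Note that $\theta_t$ can vanish at a time $t<1$ only if $\sigma=0$ and there are finitely many jumps, and then $X_t<0=M_t=\ell_t$.

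We begin with the lower bound. By Lemma~\ref{lem:H}(ii), the process $X_t-\ell_t/2$ starts below zero and has no positive jumps. Hence on $\{\hat\tau<1\}$ we have $X_{\hat\tau}=\ell_{\hat\tau}/2$ and $\theta_{\hat\tau}\neq0$. By Lemma~\ref{lem:H}(iii), $M_t\le2\ell_t$ whenever $t\le\hat\tau$ and $t<1$. So $M$ is bounded up to $\hat\tau$, and tends to zero on $\{\hat\tau=1\}$. Apply Lemma~\ref{lem:mart} at $\hat\tau\wedge t_0$ and let $t_0\uparrow1$ to obtain
\begin{equation}\label{eq:lower}
2\Pi=\ell=\E[M_{\hat\tau};\hat\tau<1]\le\E[2\ell_{\hat\tau};\hat\tau<1]=4\E[X_{\hat\tau}].
\end{equation}

For the upper bound let $\tau\le1$ be any stopping time. By Lemma~\ref{lem:H}(i), Lemma~\ref{lem:mart} and Fatou's lemma,
\begin{equation}\label{eq:upper}
\E[X_\tau]=\E[X_\tau;\tau<1]\le(1-\beta^2)\E[M_\tau;\tau<1]\le(1-\beta^2)\ell=2(1-\beta^2)\Pi .
\end{equation}

It remains to identify the cases of equality. For a single jump bridge we have $X_t\le M_t/4$, because $4x(\ell-x)\le\ell^2$. The argument of \eqref{eq:upper} then gives $V\le\ell/4=\Pi/2$. Conversely, suppose that $V=\Pi/2$. Equality in \eqref{eq:lower} and Lemma~\ref{lem:H}(iii) show that $\theta_{\hat\tau}$ is the parameter of a single jump bridge almost surely on $\{\hat\tau<1\}$, an event of positive probability. Hence $\sigma=0$ and there are finitely many jumps. With positive probability none of them occurs by time $\frac12$. On this event $\hat\tau\le\frac12$, since $\ell\le\sum_ia_i$ by Lemma~\ref{lem:H}(ii), and so $\theta_{\hat\tau}=\theta$. Thus $X$ is a single jump bridge.

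If $X=\sigma b$, then stopping when $b_t=\beta\sqrt{1-t}$ gives equality in \eqref{eq:upper}; this is Shepp's solution. Conversely, suppose that some $a_i>0$ and $V=2(1-\beta^2)\Pi$. An optimal time $\tau$ exists, since $X$ is right-continuous and quasi-left-continuous and $\sup|X|$ is integrable \cite[Theorem 2.2]{PS}. Equality in \eqref{eq:upper} and Lemma~\ref{lem:H}(i) imply that no jumps remain at time $\tau$ on $\{\tau<1\}$. Then only the first term of \eqref{eq:rep} contributes to $M_\tau$, and
\[
\E[M_\tau;\tau<1]\le\sigma^2\int_0^\infty F_\theta(u)\,du<\ell .
\]
This contradicts equality in \eqref{eq:upper}.
\end{proof}

\begin{remark}
For every bridge in Theorem~\ref{thm:main}, the rule $\hat\tau$ earns at least a fraction $1/(4(1-\beta^2))>0.848$ of the optimal value. By conditioning on $\theta$, the upper bound extends to mixtures of such bridges with $\Pi<\infty$, whether or not the player is told $\theta$. The lower bound uses knowledge of $\theta$.
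\end{remark}

\section{Optimal stopping of a bridge with jumps of either sign}
When there are positive jumps the process can overshoot a boundary, and the martingale of Section~\ref{sec:neg} is no longer available. Instead we use the identity of Kac~\cite{Kac}: if $S_0=0$ and $S_1,\ldots,S_n$ are the partial sums of integrable exchangeable variables, then $\E[\max_{0\le k\le n}S_k]=\sum_{k=1}^n\E[S_k^+]/k$. Apply this on a grid, backwards and then forwards in time, and refine the grid, using (P3) for domination. We obtain
\begin{equation}\label{eq:kac}
\Pi_\theta(x)=\int_0^1\E\big[(X_t+x(1-t))^+\big]\frac{dt}{1-t}=x+\int_0^1\E\big[(X_t-xt)^+\big]\frac{dt}{t}.
\end{equation}
The first expression and (P1) show that for every stopping time $\tau\le1$,
\begin{equation}\label{eq:split}
\Pi=\E\Big[\int_0^\tau\frac{X_t^+}{1-t}\,dt\Big]+\E\big[\Pi_{\theta_\tau}(X_\tau)\big].
\end{equation}
We will bound the two terms at the time $\tau_c=\inf\{t\ge0:X_t\ge c\sqrt{Q_t}\}$. Two cases are treated together, with the following data.
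\[
\begin{array}{l|c|c|c|c|c}
 & c&\nu&\mu&J&\psi(y)\text{ for }0\le y\le c\\\hline
\text{Case A: arbitrary jumps}&2/5&2&2/3&[-1,1]&y^2/(2(1-y))\\
\text{Case B: no negative jumps}&1/2&1&217/480&[0,1]&y^3/3+y^5/5
\end{array}
\]
Set $\psi(y)=0$ for $y\le0$ and $\psi(y)=\nu y-\mu$ for $y\ge c$. In both cases $\psi$ is continuous and convex. The estimates we need are collected below and checked in the appendix.

\begin{lemma}\label{lem:psi}
In each of Cases A and B:
\begin{enumerate}
\item[(i)] $\Pi_\theta(x)\le x+\mu\sqrt Q$ for $x\ge c\sqrt Q$;
\item[(ii)] $\psi(y+z)\ge\psi(y)+z\psi'(y)+z^2k(y)$ for $0<y<c$ and $z\in J$, where $k(y)=y(1+\psi'(y))$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:general}
Let $X$ be a bridge as in Definition~\ref{def:bridge}, with $Q>0$. Then $\E[X_{\tau_{2/5}}]\ge\frac13\Pi$. If $X$ has no negative jumps, then $\E[X_{\tau_{1/2}}]\ge\frac12\Pi$.
\end{theorem}

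\begin{proof}
Write $\tau=\tau_c$. Let $G(x,q)=\sqrt q\,\psi(x/\sqrt q)$ for $q>0$, and $G(x,0)=\nu x^+$. Since $\psi$ is convex and $\psi(0)=0$, the function $G$ is non-increasing in $q$, and $0\le G\le\nu x^+$.

The process $X$ has drift $-X_t/(1-t)$ and diffusion coefficient $\sigma$, and each remaining jump $-a_i$ arrives at rate $1/(1-t)$. On $\{x\le c\sqrt q,\ q>0\}$ the function $G$ is $(x^+)^2$ times a smooth function, so the It\^o--Meyer formula applies up to $\tau$. (If $Q_t$ can vanish before time 1, then $X$ is piecewise linear and the formula is elementary.) Before $\tau$, at a state $(X_t,Q_t)=(x,q)$ with $y=x/\sqrt q$, the drift of $G(X_t,Q_t)$ multiplied by $1-t$ is
\[
-x\psi'(y)+\sigma^2(1-t)\Big(\frac{\psi''(y)}{2\sqrt q}-G_q(x,q)\Big)+\sum_{i:U_i>t}\big\{G(x-a_i,q-a_i^2)-G(x,q)+a_i\psi'(y)\big\}.
\]
If $x\le0$ this is non-negative. If $0<y<c$, use $G(x-a_i,q-a_i^2)\ge G(x-a_i,q)$ and Lemma~\ref{lem:psi}(ii) with $z=-a_i/\sqrt q\in J$. Letting $z\downarrow0$ in the lemma also gives $\psi''\ge2k$. So the expression is at least
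\[
-x\psi'(y)+\frac{k(y)}{\sqrt q}\Big(\sigma^2(1-t)+\sum_{i:U_i>t}a_i^2\Big)=-x\psi'(y)+\sqrt q\,k(y)=x .
\]
Hence $G(X_t,Q_t)-\int_0^tX_r^+(1-r)^{-1}dr$, stopped at $\tau$, is a local submartingale on $[0,1)$ which starts at zero. By (P3), dominated convergence and monotone convergence,
\[
\E\Big[\int_0^\tau\frac{X_t^+}{1-t}\,dt\Big]\le\E[G(X_\tau,Q_\tau)]=\E\big[\nu X_\tau-\mu\sqrt{Q_\tau}\big].
\]
Lemma~\ref{lem:psi}(i) gives $\Pi_{\theta_\tau}(X_\tau)\le X_\tau+\mu\sqrt{Q_\tau}$. Substituting both bounds into \eqref{eq:split}, we find $\Pi\le(1+\nu)\E[X_\tau]$.
\end{proof}

Taking $\sigma=0$ and finitely many $a_i$ with sum zero gives a result for Shepp's urn with arbitrary values.

\begin{corollary}
Balls carrying known real values with sum zero are drawn at random without replacement. Stop as soon as the running total is at least $\frac25$ of the Euclidean norm of the values left in the urn. The expected reward is then at least one third of the expected maximum of the running total.
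\end{corollary}

\begin{remark}
Theorems~\ref{thm:main} and~\ref{thm:general} show that $\frac12$ is the best constant over all bridges whose jumps have one sign. For jumps of both signs the best constant lies in $[\frac13,\frac12]$, and we have not determined it.
\end{remark}

\section{Optimal stopping of a stable excursion}
We now turn to the excursion problem of \cite{HL}, with jumps. Fix $\alpha\in(1,2)$ and let $Y$ be the L\'evy process with no negative jumps and $\E[e^{-\lambda Y_t}]=e^{t\lambda^\alpha}$. For $\gamma>0$ write
\[
I^\gamma v(y)=\frac1{\Gamma(\gamma)}\int_y^\infty(z-y)^{\gamma-1}v(z)\,dz .
\]
The generator of $Y$ is $\mathcal Av=I^{2-\alpha}v''$.

We use the following facts, for which see \cite{Bertoin,Zol}. The density $p$ of $-Y_1$ is positive and analytic, it decays with all its derivatives faster than any power at $+\infty$, and $p(0)=1/(\alpha\Gamma(1-1/\alpha))$. Put $\varphi(y)=yp(y)$ and $\bar\varphi(y)=\int_y^\infty\varphi$. If $Y$ starts at $x>0$, its hitting time $\zeta$ of zero has density $f(s,x)=s^{-1}\varphi(xs^{-1/\alpha})$, which solves $\partial_sf=\mathcal Af$.

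\begin{definition}\label{def:exc}
The normalised stable excursion is the c\`adl\`ag Markov process $X$ with $X_0=X_{1-}=X_1=0$, positive on $(0,1)$, which evolves as follows. Given $X_t=x>0$, its law up to a time $r<1$ has density $\I\{r<\zeta\}f(1-r,Y_r)/f(1-t,x)$ with respect to the law of $Y$ started from $x$ at time $t$. See Chaumont~\cite{Chaumont}.
\end{definition}

We seek $V(t,x)=\sup_{t\le\tau\le1}\E_{t,x}[X_\tau]$, in the natural filtration of $X$. Write $s=1-t$ and $y=xs^{-1/\alpha}$. Scaling suggests a boundary $y=C$ and a candidate value function
\begin{equation}\label{eq:cand}
V^*(t,x)=x+D(t,x),\qquad D(t,x)=s^{1/\alpha}\,\frac{u(y)}{\varphi(y)},
\end{equation}
with $u=0$ on $[C,\infty)$. Then $fV^*=s^{1/\alpha-1}(y\varphi+u)$. For any smooth rapidly decreasing $w$,
\[
(\mathcal A-\partial_s)\big[s^{1/\alpha-1}w(y)\big]=s^{1/\alpha-2}\mathcal Kw(y),\qquad \mathcal Kw=\mathcal Aw+\tfrac1\alpha yw'+\big(1-\tfrac1\alpha\big)w .
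\]
The equation for $f$ reads $\mathcal A\varphi=-\varphi-y\varphi'/\alpha$, and integration by parts gives $\mathcal A(y\varphi)=y\mathcal A\varphi-\alpha\int_y^\infty\mathcal A\varphi$. Combining these,
\[
\mathcal K(y\varphi)=g,\qquad\text{where }g(y)=(\alpha-1)\bar\varphi(y)-y\varphi(y).
\]
So we need $\mathcal Ku=-g$ on $(0,C)$. We put $u=I^\alpha v$ with $v=0$ on $(C,\infty)$, which builds in smooth fit. The equation becomes
\begin{equation}\label{eq:volterra}
v-\tfrac1\alpha\,y\,I^{\alpha-1}v+\big(1-\tfrac1\alpha\big)I^\alpha v=-g\qquad\text{on }[0,C].
\end{equation}
This Volterra equation has a weakly singular kernel, so its Neumann series converges to the unique solution continuous on $[0,C]$. The function $u$ is then $C^1$, with $u'=-I^{\alpha-1}v$.

Finiteness of $V^*$ at $x=0$ requires $u(0)=0$, and this determines $C$. Define
\[
\chi(y)=\sum_{k=0}^\infty\frac{\Gamma(k+1/\alpha)}{\Gamma(\alpha k+\alpha)}\,y^{\alpha k+\alpha-1}.
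\]
The proof of the following lemma is in the appendix.

\begin{lemma}\label{lem:C}
There is $y_0>0$ such that $g>0$ on $[0,y_0)$ and $g<0$ on $(y_0,\infty)$. The equation
\begin{equation}\label{eq:C}
\int_0^C\chi(y)g(y)\,dy=0
\end{equation}
has a unique positive root, and this root exceeds $y_0$. For this choice of $C$ we have $u(0)=0$ and $u'(0)=C^{\alpha-1}\bar\varphi(C)/\Gamma(\alpha-1)$.
\end{lemma}

\begin{theorem}\label{thm:stable}
Let $\alpha\in(1,2)$ and let $C$ be the positive root of \eqref{eq:C}. Then $V=V^*$ on $[0,1)\times(0,\infty)$, and
\[
\tau^*=\inf\{r\ge t:X_r\ge C(1-r)^{1/\alpha}\}
\]
is optimal. The same rule is optimal from $(0,0)$, where
\[
V(0,0)=\frac{\alpha\,\Gamma(1-1/\alpha)}{\Gamma(\alpha-1)}\,C^{\alpha-1}\int_C^\infty y\,p(y)\,dy .
\]
\end{theorem}

\begin{proof}
Let $x>0$. Write $y_r=X_r(1-r)^{-1/\alpha}$ and $\delta_r=(1-r)^{1/\alpha-1}g(y_r)/\varphi(y_r)$. We claim that for stopping times $t\le\tau\le t_0<1$,
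\begin{equation}\label{eq:dynkin}
\begin{split}
\E_{t,x}[X_\tau]&=x+\E_{t,x}\int_t^\tau\delta_r\,dr,\\
\E_{t,x}[D(\tau,X_\tau)]&=D(t,x)-\E_{t,x}\int_t^\tau\delta_r\I\{y_r<C\}\,dr .
\end{split}
\end{equation}
By Definition~\ref{def:exc}, these are Dynkin's formula for $Y$ stopped at $\tau\wedge\zeta$, applied to $xf$ and to $s^{1/\alpha-1}u(y)$, both of which vanish at $x=0$. The first function is smooth. For the second, take smooth $v_n$, uniformly bounded and with a common compact support, which converge to $v$ on $[0,\infty)\setminus\{C\}$. Then $u_n=I^\alpha v_n$ is smooth and $\mathcal Au_n=v_n$, while $u_n\to u$ and $u_n'\to u'$ uniformly on $[0,\infty)$. Since $Y_r$ has a density, Dynkin's formula passes to the limit.

By Lemma~\ref{lem:C}, $u/\varphi$ is bounded, so $|D(r,\cdot)|\le K(1-r)^{1/\alpha}$ for some constant $K$.

Next we show that $u\ge0$. Since $v(C)=-g(C)>0$, the function $u$ is positive just below $C$. Let $z$ be its largest zero in $[0,C)$, and suppose that $z\ge y_0$. Start with $y\in(z,C)$ and apply \eqref{eq:dynkin} at the earlier of $t_0$ and the exit time of $y_r$ from $(z,C)$. There are no negative jumps, so $D=0$ on exit, and $\delta\le0$ beforehand. Letting $t_0\uparrow1$ gives $u(y)\le0$, a contradiction. Hence $z<y_0$. Now start with $y\in(0,z)$ and stop on leaving $(0,z)$. This time $D\ge0$ on exit and $\delta\ge0$ beforehand, so $u(y)\ge0$.

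Adding the identities \eqref{eq:dynkin}, and using $D\ge0$ and $C>y_0$, we have
\[
\E_{t,x}[X_\tau]\le\E_{t,x}[V^*(\tau,X_\tau)]=V^*(t,x)+\E_{t,x}\int_t^\tau\delta_r\I\{y_r\ge C\}\,dr\le V^*(t,x).
\]
Fatou's lemma extends this to all $\tau\le1$, so $V\le V^*$. For $\tau=\tau^*\wedge t_0$ the integral vanishes. Moreover $V^*(\tau,X_\tau)$ equals $X_{\tau^*}$ on $\{\tau^*\le t_0\}$, and is at most $(C+K)(1-t_0)^{1/\alpha}$ otherwise. Letting $t_0\uparrow1$ gives $\E_{t,x}[X_{\tau^*}]=V^*(t,x)$.

Finally we start from $(0,0)$. By \cite{Chaumont}, $\sup X$ has the law of the range of a bridge of $Y$. This is integrable, because the increments of the bridge on each half of $[0,1]$ have a bounded density with respect to those of $Y$. Hence $\E[\sup_{r\le\varepsilon}X_r]\to0$ as $\varepsilon\downarrow0$, and
\[
\E[V^*(\varepsilon,X_\varepsilon)]\le V(0,0)\le\E[V^*(\varepsilon,X_\varepsilon)]+\E\Big[\sup_{r\le\varepsilon}X_r\Big].
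\]
By bounded convergence for $D$, both sides tend to $u'(0)/p(0)$, which is the stated value. The left side is the reward from using the boundary from time $\varepsilon$ onwards. Since $\tau^*>0$ almost surely, this reward also tends to $\E[X_{\tau^*}]$.
\end{proof}

\begin{remark}
Put $\alpha=2$, so that $Y$ is $\sqrt2$ times a Brownian motion, and write $C=\sqrt2\,C_0$. Then \eqref{eq:C} becomes $C_0=2e^{-C_0^2/2}\int_0^{C_0}e^{r^2/2}dr$, the equation found by Hobson and Liu~\cite{HL}.
\end{remark}

\appendix
\section{Proofs of Auxiliary Results}

\begin{proof}[Proof of Lemma~\ref{lem:H}]
Let $\xi_1,\xi_2,\ldots$ be independent with density $(2\pi)^{-1/2}r^{-5/2}e^{-1/(2r)}$, so that $1/\xi_i$ is chi-squared with three degrees of freedom. Multiplying this density by $r$ gives the density of a Brownian first passage time. Hence $\E[\xi_ie^{-\lambda^2\xi_i/2}]=e^{-\lambda}$, and by integration
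\[
\E[e^{-\lambda^2\xi_i/2}]=(1+\lambda)e^{-\lambda},\qquad\E[\xi_i]=1,\qquad\E[\sqrt{\xi_i}]=\sqrt{2/\pi}.
\]
Set $\Sigma=\sigma^2+\sum_ia_i^2\xi_i$, which has mean $Q$. Then $F_\theta(\lambda)=\E[e^{-\lambda^2\Sigma/2}]$ and $h_\theta(\lambda)=\E[\Sigma e^{-\lambda^2\Sigma/2}]$, so
\begin{equation}\label{eq:mix}
H_\theta(x)=\E\big[\sqrt\Sigma\,R(x/\sqrt\Sigma)\big],\qquad\ell=\sqrt{\pi/2}\;\E[\sqrt\Sigma].
\end{equation}

(i) This follows from \eqref{eq:shepp} and \eqref{eq:mix}. If some $a_i>0$ then $\Sigma$ has no atoms, so the inequality is strict.

(ii) The bound on $\ell$ is Jensen's inequality. Monotonicity and the continuity properties follow from \eqref{eq:mix} and dominated convergence. Deleting $a_i$ lowers $\sqrt\Sigma$ by at most $a_i\sqrt{\xi_i}$, and so lowers $\ell$ by at most $a_i$.

(iii) We first show that $h_\theta$ is log-concave on $(0,\infty)$. Suppose that $\sigma=0$ and there are $n$ jumps, of total size $d$. Then $F_\theta$ is $e^{-d\lambda}$ times a polynomial of degree $n$ whose zeros are all negative. So $F_\theta'$ is $e^{-d\lambda}$ times another polynomial of degree $n$. By Rolle's theorem this polynomial has $n-1$ negative zeros, counted with multiplicity, and its remaining zero is at the origin. Thus
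\[
h_\theta(\lambda)=Qe^{-d\lambda}\prod_{j=1}^{n-1}(1+c_j\lambda)\qquad\text{with all }c_j>0,
\]
which is log-concave. For general $\theta$, let $\theta^{(n)}$ have no Brownian part, and entries $a_1,\ldots,a_n$ together with $n$ copies of $\sigma/\sqrt n$. By the law of large numbers the corresponding $\Sigma^{(n)}$ can be realised so as to converge to $\Sigma$ in $L^1$. Hence $h_{\theta^{(n)}}\to h_\theta$ pointwise, and $h_\theta$ is log-concave.

Now let $h_*(\lambda)=\ell^2e^{-\ell\lambda}$. Since $F_\theta(0)=1$ and $F_\theta(\infty)=0$,
\begin{equation}\label{eq:mom}
\int_0^\infty h_\theta\,d\lambda=\ell=\int_0^\infty h_*\,d\lambda,\qquad\int_0^\infty\lambda h_\theta\,d\lambda=1=\int_0^\infty\lambda h_*\,d\lambda .
\end{equation}
We have $h_\theta\equiv h_*$ if and only if $F_\theta(\lambda)=(1+\ell\lambda)e^{-\ell\lambda}$. Comparing the zeros of these entire functions, this happens exactly for a single jump bridge, and then (iii) is an equality.

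Otherwise \eqref{eq:mom} forces $h_\theta-h_*$ to change sign at least twice. As $\log(h_\theta/h_*)$ is concave, there are $0<\lambda_1<\lambda_2<\infty$ with $h_\theta>h_*$ on $(\lambda_1,\lambda_2)$ and $h_\theta\le h_*$ elsewhere. Fix $x<\ell$ with $x\ne0$, and let $L$ be the affine function which agrees with $e^{\lambda x}$ at $\lambda_1$ and $\lambda_2$. By strict convexity $(e^{\lambda x}-L)(h_\theta-h_*)\le0$, with strict inequality on $(\lambda_1,\lambda_2)$. Integrating and using \eqref{eq:mom},
\[
H_\theta(x)<\int_0^\infty e^{\lambda x}h_*(\lambda)\,d\lambda=\frac{\ell^2}{\ell-x}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:prophet}]
Suppose first that $\sigma=0$ and there are $n$ jumps, of total size $d$. We use induction on $n$, the case $n=0$ being trivial. Let $\rho\le1$ be the first time at which $X_t+x(1-t)\ge0$. There is no overshoot, so (P1) gives $\Pi_\theta(x)=\E[\Pi_{\theta_\rho}(0);\rho<1]$. Up to $\rho$ the process $M_t$ of Lemma~\ref{lem:mart} is at most $\ell_t$, so also $H_\theta(x)=\E[\ell_\rho;\rho<1]$.

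If a jump occurs before $\rho$, then $2\Pi_{\theta_\rho}(0)=\ell_\rho$ by the induction hypothesis. The probability that none occurs is $(d/(d-x))^n$. Therefore
\begin{equation}\label{eq:diff}
2\Pi_\theta(x)-H_\theta(x)=(2\Pi-\ell)\Big(\frac d{d-x}\Big)^n,\qquad x\le0 .
\end{equation}

We compare left derivatives at $x=0$. By \eqref{eq:mom}, $H_\theta'(0-)=1$. The values $X_{U_i-}$, $1\le i\le n$, are almost surely distinct, and the largest is $\sup X>0$. Let $T$ be the jump time at which it occurs. By dominated convergence $\Pi_\theta'(0-)=\E[1-T]$. Adding a constant modulo 1 to all the $U_i$ preserves their joint law, and adds the same constant modulo 1 to $T$. So $T$ is uniform and $\Pi_\theta'(0-)=\frac12$. Thus \eqref{eq:diff} gives $0=(2\Pi-\ell)n/d$, and both sides of \eqref{eq:diff} vanish.

For general $\theta$ use the parameters $\theta^{(n)}$ from the previous proof. By Donsker's theorem for the empirical process, the corresponding bridges can be realised so as to converge uniformly to $X$. By (P3) their suprema are uniformly integrable, so $\Pi_{\theta^{(n)}}(x)\to\Pi_\theta(x)$. Since $R$ is bounded on $(-\infty,0]$, \eqref{eq:mix} gives $H_{\theta^{(n)}}(x)\to H_\theta(x)$ for $x\le0$.
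\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:psi}]
(i) The case $Q=0$ is trivial, so by scaling we take $Q=1$. By \eqref{eq:kac}, $\Pi_\theta(x)-x$ is non-increasing, so it is enough to take $x=c$.

In Case A, the Cauchy--Schwarz inequality gives $2\E[(X_t-ct)^+]\le\sqrt{t(1-t)+c^2t^2}-ct$. Then by \eqref{eq:kac},
\[
\Pi_\theta(c)-c\le\frac12\int_0^1\Big(\sqrt{\frac{1-t}t+c^2}-c\Big)dt=\frac12\int_c^\infty\frac{dr}{1-c^2+r^2}=\frac{\arccos c}{2\sqrt{1-c^2}} .
\]
For $c=\frac25$ this is less than $0.64$, and so less than $\mu$.

In Case B let $\theta'=(\sigma;-a_1,-a_2,\ldots)$, which has non-negative entries, and let $\ell'=H_{\theta'}(0)$. By (P2), Proposition~\ref{prop:prophet} and Lemma~\ref{lem:H},
\[
\Pi_\theta(c)-c=\Pi_{\theta'}(-c)=\tfrac12H_{\theta'}(-c)\le\frac{\ell'^2}{2(\ell'+c)}\le\frac{\pi/4}{\sqrt{\pi/2}+1/2}<0.45<\mu .
\]

(ii) Fix $y\in(0,c)$ and let $\Delta(z)=\psi(y+z)-\psi(y)-z\psi'(y)-z^2k(y)$. This function is concave where $y+z\le0$ and where $y+z\ge c$. It therefore suffices to check that $\Delta\ge0$ at the endpoints of $J$, and at those $z\in J$ with $0\le y+z\le c$.

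In Case A we have
\[
\psi'(y)=\frac12\Big(\frac1{(1-y)^2}-1\Big),\qquad k(y)=\psi'(y)-\psi(y)=\frac{y(1+(1-y)^2)}{2(1-y)^2}\le\frac1{2(1-y)^2}.
\]
For $0\le y+z\le c$ it follows that
\[
\Delta(z)=z^2\Big(\frac1{2(1-y)^2(1-y-z)}-k(y)\Big)\ge0 .
\]
Also $\Delta(-1)=\psi'(y)-\psi(y)-k(y)=0$. Since $\psi'$ is convex on $[0,c)$ and $\psi'(c-)=\frac89$, we have $\psi'(y)\le\frac{20}9y$. Hence $\Delta(1)=2y+\frac43-2\psi'(y)\ge\frac43-\frac{22}9y>0$.

In Case B, $\psi''$ is increasing on $[0,c)$ and $\frac12\psi''(y)=y+2y^3\ge y+y^3+y^5=k(y)$. So $\Delta(z)\ge0$ for $0\le z\le c-y$. Finally $\mu+\psi(y)\le\frac12$ and $\psi'(y)\le\frac5{16}$, which give
\[
\Delta(1)=1-\mu-\psi(y)-(1+y)\psi'(y)\ge\tfrac12-\tfrac{15}{32}>0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:C}]
We have $g'(y)=-y^{1-\alpha}(y^\alpha\varphi(y))'$ and $y^\alpha\varphi(y)=f(y^{-\alpha},1)$. The function $f(\cdot,1)$ is a stable density of index $1/\alpha$, and stable densities are unimodal (Yamazato~\cite{Yam}). Since $\varphi$ is analytic, $g$ is first strictly decreasing and then strictly increasing. As $g(0)>0$ and $g(\infty)=0$, the existence of $y_0$ follows.

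Let $\Lambda(y)=y^{\alpha-1}\bar\varphi(y)$, so that $\Lambda'=y^{\alpha-2}g$ and $\Lambda(0)=\Lambda(\infty)=0$. The function $\eta(y)=y^{2-\alpha}\chi(y)$ is strictly increasing, and
\[
\int_0^z\chi g\,dy=\int_0^z\big(\eta(y)-\eta(y_0)\big)\Lambda'(y)\,dy+\eta(y_0)\Lambda(z).
\]
The integrand on the right is negative for $y\neq y_0$, so the expression is negative for large $z$. The left side starts at zero, increases strictly on $(0,y_0)$ and decreases strictly afterwards. Hence it has exactly one positive root $C$, and $C>y_0$.

For $\gamma>-1$ let $m(\gamma)=\int_0^Cy^\gamma v(y)\,dy/\Gamma(\gamma+1)$. Then $u(0)=m(\alpha-1)$ and $u'(0)=-m(\alpha-2)$. Multiply \eqref{eq:volterra} by $y^\gamma/\Gamma(\gamma+1)$ and integrate. Fubini's theorem and the beta integral give
\[
m(\gamma)-\frac{\gamma+2-\alpha}{\alpha}\,m(\gamma+\alpha)=-\int_0^C\frac{y^\gamma g(y)}{\Gamma(\gamma+1)}\,dy .
\]
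Taking $\gamma=\alpha-2$ yields $u'(0)=\Lambda(C)/\Gamma(\alpha-1)$. Next take $\gamma=\alpha k+\alpha-1$, for which $(\gamma+2-\alpha)/\alpha=k+1/\alpha$. Multiply by $\Gamma(k+1/\alpha)$ and sum over $k\ge0$. The left side telescopes, and $\Gamma(k+1/\alpha)\,m(\alpha k+\alpha-1)\to0$ because $\alpha>1$. We conclude that $\Gamma(1/\alpha)u(0)=-\int_0^C\chi g\,dy=0$.
\end{proof}

\end{document}
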